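# Heavy-ball momentum follows a Riemannian gradient flow: optimal error bounds, uniform in the momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent with Heavy-ball momentum (SGD+M), with step size $h$ and fixed momentum $\beta$, is known to stay $O(h^2)$-close to the gradient flow of an implicitly regularized loss. Modified equations of every higher order are also known, but they are not Euclidean gradient flows, and their guarantees require a fixed $\beta$ and a fixed time horizon. This leaves the question: *how accurately can a gradient flow describe momentum?* We determine the worst-case answer in terms of $\eta=h/(1-\beta)$. First, we construct a modified loss and a metric $I+O(\eta^2)$ whose gradient flow tracks (SGD+M) for every sequence of mini-batches. The error is $O(\eta^r)$ for losses with $r+1$ bounded derivatives and $O(e^{-c/\eta})$ for analytic losses. The constants are independent of the dimension, and of $\beta$ throughout the overdamped range. Then we prove that no piecewise flow with uniformly Lipschitz fields has a better rate, apart from the value of $c$, and that smooth Euclidean gradient flows cannot beat $\eta^2$. We also extend the approximation to long times. In the full-batch case, the known implicit gradient regularizer needs no correction: all higher-order terms can be placed in the metric.

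## 1 Introduction

An over-parameterized model has many parameter vectors that fit its training data, and the optimizer decides which one is found. One way to study this choice is to find a loss whose gradient flow the discrete algorithm follows. The difference between that loss and the training loss is an implicit regularizer. Ghosh, Lyu, Zhang and Wang (2023) found such a loss for the momentum method of Polyak (1964), with error $O(h^2)$ on a fixed time interval. They asked for a bound that remains valid when $h\to0$ and $\beta\to1$ together.

In this paper we give such a bound and raise the accuracy of the gradient-flow description to the best possible order. The main result is Theorem 5.1. Theorems 4.1 and 5.2 treat long times, and Theorem 6.1 contains the matching lower bounds.

## 2 Related literature

Barrett and Dherin (2021) identified the implicit gradient regularization (IGR) of gradient descent, and Smith et al. (2021) treated SGD. Second-order modified equations for momentum are due to Kovachki and Stuart (2021) for full batches and to Ghosh et al. (2023) for mini-batches.

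The closest work is that of Cattaneo and Shigida (2026). For fixed $\beta$ and a fixed horizon, they obtain piecewise modified equations with error $O(h^R)$ for every finite $R$. Lyu et al. (2025) did so independently for full batches. Cattaneo and Shigida point out that the resulting fields are generally not gradients beyond second order. They also prove that (SGD+M) is exactly discrete gradient descent on step-dependent losses under the sharp condition $hL\le(1-\sqrt\beta)^2$, where $L$ bounds the Hessians. That representation is our starting point, and Lemma A.1 is a finite-horizon version of it.

Exponentially accurate approximation of an analytic near-identity map by a flow goes back to Neishtadt (1984). We use the explicit field of Gelfreich and Vieiro (2024), who also note that it applies to finitely smooth maps. Lemma A.3 is their estimate, proved by their method in the Euclidean norm. Hairer (1999) obtained exponentially small estimates for a fixed multistep method applied to one autonomous equation. That setting includes full-batch momentum with fixed $\beta$, but neither mini-batches nor $\beta\to1$. Orvieto (2026) uses modified energies in position and momentum for a different purpose, namely accelerated convergence rates.

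Bárta, Chill and Fašangová (2012) and Brooks and Maas (2022) ask when a vector field is a gradient for some metric. The three-term symmetrization in our Lemma A.4 appears in Lemma 4.1 of Brooks and Maas. Their theorem requires nondegenerate critical points, which over-parameterized losses lack. We avoid this requirement, and obtain uniform bounds on the metric, by adding a variable linear function to the loss. Our use of negative curvature to control error growth follows Elkabetz and Cohen (2021). The qualitative background of our lower bounds is that typical diffeomorphisms do not embed in flows (Palis, 1974).

To our knowledge, the gradient structure beyond second order, the optimal rates uniform in $\beta$, the long-time mini-batch bound and the quantitative lower bounds are new.

## 3 Implicit gradient regularization and closeness of trajectories

Let $E_0,E_1,\dots:\mathbb R^p\to\mathbb R$ be any sequence of mini-batch losses, and let $h>0$ and $0\le\beta<1$. The iterates of (SGD+M) are
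$$x^{k+1}=x^k-h\nabla E_k(x^k)+\beta(x^k-x^{k-1}),\qquad x^{-1}=x^0 .$$
We write (GD+M) when all $E_k$ equal one loss $E$. Put
$$\eta=\frac h{1-\beta},\qquad \varepsilon=\frac h{(1-\beta)^2},\qquad t_k=k\eta .$$
Here $\eta$ is the effective learning rate, and $\varepsilon\ge\eta$ is the length of the memory measured in the time $t$. The iteration becomes
$$x^{k+1}=x^k-\eta v^k,\qquad v^k=(1-\beta)\sum_{j=0}^k\beta^{k-j}\nabla E_j(x^j).\tag{1}$$

**Definition 3.1.** A *piecewise flow* is a sequence of Lipschitz vector fields $f_k$ on $\mathbb R^p$. The fields may depend on $h$, $\beta$ and the losses, but not on $x^0$. Its trajectory is the continuous solution of $\tilde x'=f_k(\tilde x)$ on $[t_k,t_{k+1}]$ with $\tilde x(0)=x^0$. Its error up to time $T$ is
$$\mathrm{Err}_T=\sup_{x^0}\max_{k\le N}\|\tilde x(t_k)-x^k\|,\qquad N=\lfloor T/\eta\rfloor .$$

In this notation, Ghosh et al. prove $\mathrm{Err}_T=O(h^2)$ for fixed $\beta$ and losses with four bounded derivatives. Their fields are $f_k=-\nabla\hat E^0_k$, where
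$$\hat E_k^0=G_k+\frac\eta4\Big(\|\nabla G_k\|^2+2\sum_{j<k}\beta^{k-j}\|\nabla G_j\|^2\Big),\qquad G_k=(1-\beta)\sum_{j\le k}\beta^{k-j}E_j .\tag{2}$$

If $M(x)$ is symmetric and positive definite, then $x'=-M\nabla\hat E$ is the gradient flow of $\hat E$ in the Riemannian metric $M^{-1}$. In particular, $\hat E$ decreases along it.

Vectors carry the Euclidean norm and tensors the operator norm. We write $\mathbb B(x,\rho)$ for an open ball in $\mathbb C^p$. Throughout, $\|\nabla^2E_k\|\le L$ on $\mathbb R^p$, and the losses satisfy one of two conditions.

- **(S$_r$)**, for an integer $r\ge2$: $E_k\in C^{r+1}$ and $\|\nabla^jE_k\|\le B$ for $1\le j\le r+1$.
- **(A)**: for every real $x$, the gradient $\nabla E_k$ extends holomorphically to $\mathbb B(x,\rho)$ and is bounded there by $B$.

By Cauchy's estimates, (A) implies every (S$_r$) with a different bound. The positive constants $C,c,\eta_0,\varepsilon_0$, and those in $O(\cdot)$, **never depend on $h$, $\beta$, $p$, $k$, $x^0$ or the sequence of batches**.

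## 4 Implicit regularization for full-batch momentum

Over long times, errors are amplified by negative curvature. We measure the amount met by the iterates with
$$\kappa_j=\max\{0,-\lambda_{\min}(\nabla^2E_j(x^j))\},\qquad \Gamma_k=\eta\sum_{j<k}\kappa_j\le Lt_k .$$

**Theorem 4.1 (IGR beyond all orders).** *Let $E$ satisfy (A). There are $\tau,c,C,\varepsilon_0>0$, depending only on $B,\rho,L$, with the following property. For $\varepsilon\le\varepsilon_0$ there is a real-analytic symmetric matrix field $M$ with $\|M-I\|\le C\varepsilon^2$ such that, for every $x^0$, the solution of*
$$\tilde x'=-M(\tilde x)\nabla\hat E(\tilde x),\qquad \hat E=E+\frac{(1+\beta)h}{4(1-\beta)^2}\|\nabla E\|^2,$$
*started from $\tilde x(t_m)=x^m$ with $m=\lfloor\tau/\eta\rfloor$, satisfies*
$$\|\tilde x(t_k)-x^k\|\le e^{-c/\varepsilon}$$
*for all $k\ge m$ with $t_k\le e^{c/\varepsilon}$ and $\Gamma_k\le c/\varepsilon$.*

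**Remark 4.1.** The loss $\hat E$ is exactly the one in Theorem 4.1 of Ghosh et al. The regularizer has order $\varepsilon$, while the metric changes only at order $\varepsilon^2$. The regularizer is therefore the leading effect and is not produced by the choice of metric.

**Remark 4.2.** For small $\varepsilon$, the conditions on $k$ always hold up to time $c/(L\varepsilon)$. For fixed $\beta$, this is of order $h^{-2}$ iterations instead of $h^{-1}$. It is the time scale on which a regularizer of size $h$ can move the parameters by a distance of order one. If $\Gamma_k$ stays bounded, the estimate lasts exponentially long.

**Remark 4.3.** The first $m$ steps let the momentum build up from zero. Theorem 5.2 covers them with a piecewise flow.

### 4.1 A scalar linear model

The following example shows that (2) loses accuracy as $\beta\to1$. Take $E(x)=x^2/2$, $x^0=1$, $T=1$ and $\varepsilon$ small. Both trajectories stay in $[c,1]$, so $E$ may be cut off away from this interval.

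By (1), $x^{k+1}=(1-\eta s_k)x^k$, where $s_{-1}=0$ and
$$s_k=1-\beta+\frac{\beta s_{k-1}}{1-\eta s_{k-1}}.$$
This recursion maps $[0,2]$ into itself and contracts by a factor at most $1-(1-\beta)/2$. Its fixed point satisfies
$$s=1+\frac{\beta\varepsilon s^2}{1-\eta s}=1+\beta\varepsilon(1+2\beta\varepsilon+\eta)+O(\varepsilon^3).$$
For $k\ge N/2$ we have $s_k=s+O(e^{-c/\varepsilon})$, so the iterates decay at the rate
$$-\frac1\eta\log(1-\eta s_k)=1+\frac{1+\beta}2\varepsilon+\frac{1+4\beta+\beta^2}{3}\varepsilon^2+O(\varepsilon^3).$$
On the same steps, the flow of (2) decays at the rate $1+\frac{1+\beta}2\varepsilon+O(e^{-c/\varepsilon})$. Comparing the logarithms of the two trajectories at steps $\lceil N/2\rceil$ and $N$ gives
$$\mathrm{Err}_1\ge c\varepsilon^2=\frac{c\,h^2}{(1-\beta)^4}.$$

## 5 Implicit regularization for mini-batch momentum

To obtain errors that depend only on $\eta$, we do not expand the memory in powers of $\varepsilon$. Set $F_{-1}=0$ and
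$$F_k(x)=(1-\beta)E_k(x)+\beta\max_y\Big\{F_{k-1}(y)-\frac{\|y-x\|^2}{2\eta}\Big\},\qquad \hat E_k=F_k+\frac\eta4\|\nabla F_k\|^2 .\tag{3}$$
Past losses thus enter through their penalized worst value near $x$.

Let $q_k$ be the momentum iterates for the scalar loss $Lx^2/2$:
$$q_{-1}=q_0=1,\qquad q_{k+1}=(1+\beta-hL)q_k-\beta q_{k-1}.$$

**Theorem 5.1 (Main theorem).** *Fix $T,\sigma>0$, and suppose that $\eta\le\eta_0$ and*
$$q_k\ge\sigma\quad\text{for all }k\le N=\lfloor T/\eta\rfloor.\tag{4}$$
*Then (3) is well defined for $k<N$, and the following hold.*

1. *Under (S$_2$), the flow $\tilde x'=-\nabla\hat E_k(\tilde x)$ has $\mathrm{Err}_T\le C\eta^2$.*
2. *Under (S$_r$), there are continuous symmetric matrix fields $M_k$ with $\|M_k-I\|\le C\eta^2$ such that the flow*
$$\tilde x'=-M_k(\tilde x)\nabla\hat E_k(\tilde x),\qquad t_k\le t\le t_{k+1},$$
*has $C$-Lipschitz fields and $\mathrm{Err}_T\le C\eta^r$.*
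3. *Under (A), statement 2 holds with real-analytic $M_k$ and $\mathrm{Err}_T\le Ce^{-c/\eta}$.*

*The constants depend only on $T,\sigma,L,B$ and on $r$ or $\rho$. Both $\hat E_k$ and $M_k$ use only the batches $E_0,\dots,E_k$.*

**Remark 5.1 (Range of parameters).** If $hL\le(1-\sqrt\beta)^2$ and $\eta L\le1/4$, then (4) holds for every $T$, with $\sigma=e^{-4LT}$. This is the overdamped range, including critical damping. If $LT<1$, then (4) holds for all $h$ and $\beta$, with $\sigma=1-LT$.

**Remark 5.2 (Comparison with (2)).** Under (S$_2$) and for $\varepsilon\le\varepsilon_0$, we have $\nabla\hat E_k=\nabla\hat E_k^0+O(\varepsilon^2)$. We therefore recover the theorem of Ghosh et al. with three derivatives. By Section 4.1, its worst-case error has exact order $h^2/(1-\beta)^4$. Statement 1 improves this to $h^2/(1-\beta)^2$ without changing the metric.

**Remark 5.3 (The joint limit).** Let $\beta\to1$ with $hL=(1-\sqrt\beta)^2$. Then $\varepsilon\to1/(4L)$, so an expansion in $\varepsilon$ has no vanishing parameter. Statement 3 still gives an error $O(e^{-c/\sqrt h})$.

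For long times we discard old batches. Let $\tau=1$ under (S$_r$), let $\tau=\rho/(64B)$ under (A), and put $m=\lfloor\tau/\eta\rfloor$. Let $F_k^\flat$ and $\hat E_k^\flat$ be the result of running (3) only on $E_s,\dots,E_k$, where $s=\max\{0,k-m\}$.

**Theorem 5.2 (Long times).** *Let $\varepsilon\le\varepsilon_0$. Put $\delta=\eta^r+e^{-c/\varepsilon}$ under (S$_r$), and $\delta=e^{-c/\varepsilon}$ under (A). There are continuous symmetric $M_k^\flat$ with $\|M^\flat_k-I\|\le C\eta^2$ such that the piecewise flow $\tilde x'=-M_k^\flat\nabla\hat E_k^\flat$ satisfies*
$$\|\tilde x(t_k)-x^k\|\le C\,t_k\,e^{\Gamma_k}\delta\qquad\text{whenever}\qquad(1+t_k)^2e^{\Gamma_k}\delta\le c .$$
*The constants depend only on $L,B$ and on $r$ or $\rho$.*

## 6 Limits of approximation by a flow

The next theorem shows that the rates, the metric and hypothesis (4) in Theorem 5.1 cannot be improved or removed in the worst case.

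**Theorem 6.1.** *Fix any $K>0$.*

**(a) The rates are optimal.** *Let $p=1$, $L=\rho=1$, $B=2$, $T=3$ and $r\ge2$. There are $c,\eta_0$, depending only on $K$ and $r$, such that the following holds whenever $h\le(1-\sqrt\beta)^2$ and $\eta\le\eta_0$. For some losses satisfying (S$_r$), every piecewise flow with $K$-Lipschitz fields has $\mathrm{Err}_T\ge c\eta^r$. For some losses satisfying (A), every such flow has $\mathrm{Err}_T\ge ce^{-2\pi/\eta}$.*

**(b) The metric is needed.** *Consider (GD+M) on $E(x)=\cos x_1+\cos(x_1+x_2)$. There are $c,\varepsilon_0$, depending only on $K$, such that for $\varepsilon\le\varepsilon_0$ every piecewise flow $\tilde x'=-\nabla J_k(\tilde x)$ with $J_k\in C^4$ and $\|\nabla^jJ_k\|\le K$ for $1\le j\le4$ has $\mathrm{Err}_1\ge c\eta^2$.*

**(c) Hypothesis (4) is needed.** *Consider (GD+M) on $E(x)=-L\cos x$. If $q_k\le e^{-KT}/2$ for some $k\le N$, then every piecewise flow with $K$-Lipschitz fields has $\mathrm{Err}_T\ge c(K,L,T)>0$.*

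Part (b) strengthens the observation of Cattaneo and Shigida that the third-order modified field is not a gradient. It excludes all uniformly smooth Euclidean modified losses, including those that vary arbitrarily with $k$ and have no expansion in $h$.

## 7 Conclusion

The description of momentum as descent on a regularized loss remains valid beyond second order once the metric is allowed to change slightly. It is then as accurate, in worst-case order, as any piecewise flow with uniformly Lipschitz fields. On finite horizons in the overdamped range, its accuracy is governed by the effective learning rate alone, however close $\beta$ is to one.

# Appendix

Section A proves Theorem 5.1 by bounding first the local error and then the global error. Section B proves Theorem 5.2, and Section C derives the full-batch Theorem 4.1 from it. Section D verifies Remarks 5.1 and 5.2, and Section E proves Theorem 6.1. We apply Cauchy's estimates and the Schwarz lemma along complex lines, so their constants do not depend on $p$.

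## A Proof of Theorem 5.1

Write $\varphi_k=\mathrm{id}-\eta\nabla F_k$. Let $\Phi_k$ be the map $x^0\mapsto x^k$, and let $V_k$ be the map $x^0\mapsto v^k$.

### A.1 The losses $F_k$

**Lemma A.1.** *Suppose $q_0,\dots,q_N>0$. For $k<N$, the function $F_k$ is well defined and has the smoothness of the losses, and $\varphi_k$ is a diffeomorphism of $\mathbb R^p$. Moreover $v^k=\nabla F_k(x^k)$, so that $x^{k+1}=\varphi_k(x^k)$, and*
$$\nabla F_k=(1-\beta)\nabla E_k+\beta\,\nabla F_{k-1}\circ\varphi_{k-1}^{-1},\tag{5}$$
$$\nabla^2F_k\succeq(1-\beta)\nabla^2E_k+\beta\,(\nabla^2F_{k-1})\circ\varphi_{k-1}^{-1},\tag{6}$$
$$\frac{q_{k+1}}{q_k}I\preceq D\varphi_k\preceq(1+\eta L)I.\tag{7}$$

*Proof.* We use induction, starting from $\varphi_{-1}=\mathrm{id}$. By (7) for $k-1$, the maximization in (3) is strongly concave. Its maximizer is $y=\varphi_{k-1}^{-1}(x)$, and the gradient of the maximum is $(y-x)/\eta=\nabla F_{k-1}(y)$. This proves (5) and the smoothness. Evaluating (5) at $x^k=\varphi_{k-1}(x^{k-1})$ gives $\nabla F_k(x^k)=v^k$.

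Let $S=D\varphi_{k-1}(y)\succ0$. Differentiating (5) gives
$$\eta\nabla^2F_k(x)=h\nabla^2E_k(x)+\beta(S^{-1}-I).$$
Since $S^{-1}\preceq(q_{k-1}/q_k)I$, we obtain
$$D\varphi_k\succeq\Big(1+\beta-hL-\beta\frac{q_{k-1}}{q_k}\Big)I=\frac{q_{k+1}}{q_k}I.$$
Thus $\varphi_k$ is the gradient of a strongly convex function, and hence a diffeomorphism. The inequality $S^{-1}-I\succeq I-S=\eta\nabla^2F_{k-1}(y)$ gives (6). By induction, (6) gives $\nabla^2F_k\succeq-LI$, which is the upper bound in (7). ∎

**Lemma A.2 (Regularity uniform in $\beta$).** *Assume (4). If the losses satisfy (S$_r$), then so do the $F_k$ for $k<N$, with a constant $C$ in place of $B$. If the losses satisfy (A), then so do these $F_k$, with the same $B$ and a radius $c$ in place of $\rho$.*

*Proof.* We use the identity $\nabla F_k=V_k\circ\Phi_k^{-1}$. Since $\Phi_k=\varphi_{k-1}\circ\dots\circ\varphi_0$, inequality (7) gives
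$$\|(D\Phi_k)^{-1}\|\le1/q_k\le1/\sigma\quad\text{on }\mathbb R^p.\tag{8}$$
The weights in (1) are nonnegative and sum to at most one. This is the only other property of $\beta$ that we need.

Assume (S$_r$), fix $1\le j\le r$, and suppose that the derivatives of all $\Phi_k$ of orders $1,\dots,j-1$ are bounded. Put $a_k=\max_{i\le k}\sup\|D^j\Phi_i\|$. The chain rule in (1) gives
$$\|D^jV_k\|\le La_k+C,\qquad a_{k+1}\le(1+\eta L)a_k+C\eta,\qquad a_0\le1 .$$
Hence the derivatives of $\Phi_k$ and $V_k$ of orders $1,\dots,r$ are bounded for $k\le N$. This step does not use (4). By (8), repeated differentiation of $\Phi_k\circ\Phi_k^{-1}=\mathrm{id}$ bounds the same derivatives of $\Phi_k^{-1}$. Together with $\|V_k\|\le B$, this proves the first claim.

Now assume (A). Each $\nabla E_k$ is $L'$-Lipschitz on $\mathbb B(x,\rho/2)$ for real $x$, with $L'=2B/\rho$. Let $a$ be real and put $\rho_1=\frac\rho2e^{-L'T}$. Compare the iterates from $a$ with those from a point of $\mathbb B(a,\rho_1)$. By (1), their largest distance so far grows by a factor at most $1+\eta L'$ per step, so it stays below $\rho/2$. Therefore $\Phi_k$ and $V_k$ are holomorphic on $\mathbb B(a,\rho_1)$, with $\|V_k\|\le B$ and $\|\Phi_k-\Phi_k(a)\|\le\rho/2$.

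By Cauchy's estimate, there is a constant $\rho_2\le\rho_1/4$ such that $\|D\Phi_k-D\Phi_k(a)\|\le\sigma/2$ on $\overline{\mathbb B}(a,\rho_2)$. For $\|z-\Phi_k(a)\|<\sigma\rho_2/2$, the map
$$y\mapsto y-D\Phi_k(a)^{-1}(\Phi_k(y)-z)$$
is a $\frac12$-contraction of this closed ball, by (8). Its fixed point is holomorphic in $z$ and equals $\Phi_k^{-1}(z)$ for real $z$. So $\nabla F_k$ extends to $\mathbb B(\Phi_k(a),\sigma\rho_2/2)$ with bound $B$. Every real point has the form $\Phi_k(a)$. ∎

### A.2 The local error

For a vector field $f$, put $\varphi=\mathrm{id}-\eta f$ and define
$$\Delta_j=\sum_{i=0}^j(-1)^i\binom ji f\circ\varphi^i,\qquad W_n[f]=\sum_{j=0}^{n-1}\frac{\Delta_j}{j+1},$$
where $\varphi^i$ is the $i$-th iterate of $\varphi$.

**Lemma A.3 (after Gelfreich and Vieiro).** *Let $f$ be holomorphic and bounded by $B$ on $\mathbb B(x,\rho)$. Let $n\ge2$ and $\theta:=8nB\eta/\rho\le1/2$. Then $\|W_n[f]\|\le2B$ on $\mathbb B(x,\rho/2)$, and*
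$$W_n[f](x)=f(x)+\frac\eta2Df(x)f(x)+O(\eta^2),\tag{9}$$
*with a constant depending only on $B$ and $\rho$. The time-$\eta$ map $\psi$ of $-W_n[f]$ satisfies*
$$\|\psi(x)-\varphi(x)\|\le3B\eta\,\theta^n.$$

*Proof.* Replace $\eta$ by a complex variable $z$. For $j\ge1$, the function $\Delta_j$ is holomorphic and bounded by $2^jB$ on $\mathbb B(x,\rho/2)\times\{|z|<\rho/(2jB)\}$. It is divisible by $z^j$, because $\Delta_{j+1}=\Delta_j-\Delta_j\circ\varphi$. The Schwarz lemma gives
$$\|\Delta_j\|\le B\,(4jB|z|/\rho)^j .$$
For $|z|<z_*:=\rho/(8nB)$ and $j<n$, this is at most $B2^{-j}$, so $\|W_n[f]\|\le2B$. At $z=\eta$, the terms with $j\ge2$ sum to at most $B(4B\eta/\rho)^2\sum_{j\ge2}j^22^{2-j}$. Since $\Delta_1(x)=\eta Df(x)f(x)+O(\eta^2)$, we get (9).

For $|z|<z_*$, the solution of $y'=-zW_n[f](y)$ with $y(0)=x$ stays within $2B|z|<\rho/2$ of $x$ up to time one. Hence $e(z)=y(1)-\varphi(x)$ is holomorphic, and $\|e(z)\|\le3B|z|$.

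We claim that $e(z)=O(z^{n+1})$. Let $Ug=g\circ\varphi$, and consider the formal power series in $z$
$$\varphi^t=\sum_{j\ge0}\binom tj(U-I)^j\,\mathrm{id}.$$
Its coefficients are polynomials in $t$, and for $t\in\mathbb N$ it is the series of the $t$-th iterate. The identity $\varphi^{s+t}=\varphi^s\circ\varphi^t$ therefore holds for all $s,t$. Differentiating at $s=0$ gives
$$\partial_t\varphi^t=Y\circ\varphi^t,\qquad Y=-z\sum_{j\ge0}\frac{\Delta_j}{j+1}.$$
Now $Y$ agrees with $-zW_n[f]$ modulo $z^{n+1}$. Both fields are divisible by $z$, so each coefficient of their solutions is determined by the lower ones. The solutions thus agree modulo $z^{n+1}$, which proves the claim. The Schwarz lemma applied to $e(z)/z$ gives $\|e(\eta)\|\le3B\eta(\eta/z_*)^n$. ∎

**Lemma A.4 (Symmetrization).** *Let $P$ be symmetric with $\|P-I\|\le1/2$, and let $\|u\|\le B$. Let $R$ be a $C^2$ vector field near the segment $[0,u]$, with $R(0)=0$. Suppose that $DR(0)P^{-1}$ is symmetric, that $\|DR(0)\|\le\delta$, and that $\|D^2R\|\le\delta$ on the segment. Then*
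$$Pu+R(u)=MPu$$
*for a symmetric matrix $M$, given by (10) below, with $\|M-I\|\le(2+9B)\delta$.*

*Proof.* Put $w=Pu$, $S=DR(0)P^{-1}$ and
$$Q[a,b]=\int_0^1(1-s)\,D^2R(su)[P^{-1}a,P^{-1}b]\,ds .$$
Taylor's formula gives $R(u)=Sw+Q[w,w]$. Define $M$ by
$$\langle a,Mb\rangle=\langle a,(I+S)b\rangle+\langle a,Q[w,b]\rangle+\langle b,Q[w,a]\rangle-\langle w,Q[a,b]\rangle .\tag{10}$$
This expression is symmetric in $a$ and $b$. For $b=w$ the last two terms cancel, so $Mw=w+R(u)$. The bound follows from $\|S\|\le2\delta$, $\|Q\|\le2\delta$ and $\|w\|\le3B/2$. ∎

**Theorem A.5 (Bound on the local error).** *Let $F$ satisfy (S$_r$) or (A). Take $n=r$ in the first case and $n=\lfloor\rho/(64B\eta)\rfloor$ in the second. For $\eta\le\eta_0$, the field $W=W_n[\nabla F]$ is $C$-Lipschitz, and the time-$\eta$ map $\psi$ of $-W$ satisfies*
$$\sup_x\|\psi(x)-x+\eta\nabla F(x)\|\le\begin{cases}C\eta^{r+1}&\text{under (S}_r),\\ C\eta\,e^{-c/\eta}&\text{under (A).}\end{cases}$$
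*Moreover $W=M\,\nabla\big(F+\frac\eta4\|\nabla F\|^2\big)$, where $M$ is symmetric and $\|M-I\|\le C\eta^2$. The field $M$ is continuous under (S$_r$) and real-analytic under (A).*

*Proof.* Write $f=\nabla F$ and fix a real $x$.

*Accuracy.* Under (A), the error bound follows from Lemma A.3, and the Lipschitz bound from Cauchy's estimate.

Under (S$_r$), the field $W$ is a fixed linear combination of $f\circ\varphi^i$ with $i<r$, so it is $C$-Lipschitz. Let $\bar f$ be the Taylor polynomial of $f$ at $x$ of degree $r-1$. It is bounded on $\mathbb B(x,1)$ by a constant depending only on $B$ and $r$. By Lemma A.3, the trajectory of $-W_r[\bar f]$ from $x$ stays within $O(\eta)$ of $x$ and ends at $x-\eta f(x)+O(\eta^{r+1})$. Within distance $O(\eta)$ of $x$ we have $f-\bar f=O(\eta^r)$. There the first $r$ iterates of $\mathrm{id}-\eta f$ and $\mathrm{id}-\eta\bar f$ differ by $O(\eta^{r+1})$, so $W_r[f]-W_r[\bar f]=O(\eta^r)$. Grönwall's inequality over time $\eta$ gives the bound.

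*The metric.* We add a linear function to the loss so that its gradient at $x$ becomes a free variable $u$. Put
$$f^u=f-f(x)+u,\qquad X(u)=W_n[f^u](x),\qquad H=\nabla^2F(x),\qquad P=I+\tfrac\eta2H,$$
and let $R(u)=X(u)-Pu$. Then $X(f(x))=W(x)$, and $Pf(x)$ is the gradient of $F+\frac\eta4\|\nabla F\|^2$ at $x$. It remains to check the hypotheses of Lemma A.4 with $\delta=C\eta^2$.

Let $y_i(u)$ be the iterates of $x$ under $\mathrm{id}-\eta f^u$. At $u=0$ they all equal $x$, so $R(0)=0$. By induction, the derivative of $u\mapsto f^u(y_i(u))$ at $0$ is $(I-\eta H)^i$. Hence
$$DR(0)=\sum_{j=2}^{n-1}\frac{(\eta H)^j}{j+1}.$$
This is $O(\eta^2)$, and $DR(0)P^{-1}$ is symmetric.

Under (S$_r$), differentiating the iteration gives $Dy_i=O(\eta)$ and $D^2y_i=O(\eta^3)$ for $i<r$. The second derivative of $f^u(y_i(u))$ is $D^2f[Dy_i,Dy_i]+Df\,D^2y_i=O(\eta^2)$, so $D^2R=O(\eta^2)$.

Under (A), take complex $u$ with $\|u\|<2B$. Then $\|f^u\|\le4B$ on $\mathbb B(x,\rho)$, and our choice of $n$ lets us apply Lemma A.3 to $f^u$. By (9), the holomorphic map $R$ is $O(\eta^2)$ on $\|u\|<2B$. Cauchy's estimate gives $D^2R=O(\eta^2)$ on $\|u\|\le B$.

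Finally, $R$ is jointly $C^2$ in $(x,u)$ under (S$_r$), and jointly real-analytic under (A). Formula (10) then gives the stated regularity of $M$. ∎

### A.3 The global error

By Lemma A.2, Theorem A.5 applies to every $F_k$ with $k<N$, with common constants. It provides $M_k$ and the one-step flow map $\psi_k$. Put $e_k=\|\tilde x(t_k)-x^k\|$. By (7), $\varphi_k$ is $(1+\eta L)$-Lipschitz, so
$$e_{k+1}\le(1+\eta L)e_k+\sup\|\psi_k-\varphi_k\|,\qquad e_0=0 .$$
Thus
$$e_k\le Te^{LT}\eta^{-1}\max_{j<N}\sup\|\psi_j-\varphi_j\|,$$
which proves statements 2 and 3. For statement 1, take $r=2$. The fields $M_k\nabla\hat E_k$ and $\nabla\hat E_k$ are $C$-Lipschitz and differ by $O(\eta^2)$, so Grönwall's inequality completes the proof. ∎

## B Proof of Theorem 5.2

We first describe a short run with complex gradients. The second part of the lemma is used in Section C.

**Lemma B.1.** *Let $\tau=\rho/(64B)$, $m=\lfloor\tau/\eta\rfloor$, $l\le m$ and $\varepsilon\le1$. Run (1) with holomorphic fields $g_0,\dots,g_l$ in place of the gradients, each bounded by $B'\le4B$ on $\mathbb B(x,\rho)$. Then $f=V_l\circ\Phi_l^{-1}$ is defined, holomorphic and bounded by $B'$ on $\mathbb B(x,\rho/8)$. It depends holomorphically on any holomorphic parameter of the fields. If $l=m$ and all $g_j$ equal $g$, then on this ball*
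$$f=g+\beta\varepsilon\,Dg\,g+O(\varepsilon^2).\tag{11}$$

*Proof.* Iterates starting in $\mathbb B(x,\rho/2)$ move by at most $4B\tau=\rho/16$ in $l$ steps. Cauchy's estimate gives $\|D\Phi_l-I\|\le1/4$ on $\mathbb B(x,\rho/4)$. For $z\in\mathbb B(x,\rho/8)$, the map $y\mapsto z-(\Phi_l(y)-y)$ is therefore a contraction of $\overline{\mathbb B}(x,3\rho/16)$. Its fixed point defines $\Phi_l^{-1}(z)$, and the first claims follow.

For (11), consider the run with $x^m=z$. Since $\|x^{m-j}-z\|\le4B\eta j$, formula (1) gives
$$v^{m-i}=(1-\beta^{m-i+1})g(z)+O(\eta i+\varepsilon).$$
Summing over $1\le i\le j$ yields
$$x^{m-j}-z=\eta j\,g(z)+O\big(\eta j(\beta^{m-j+1}+\eta j+\varepsilon)\big).$$
Insert this into (1) and expand $g$ at $z$:
$$f(z)=(1-\beta)\sum_{j=0}^m\beta^j\Big[g+\eta j\,Dg\,g+O\big(\eta j\beta^{m-j+1}+\eta^2j^2+\varepsilon\eta j\big)\Big].$$
Summing over all $j\ge0$, we have $(1-\beta)\sum\beta^j\eta j=\beta\varepsilon$ and $(1-\beta)\sum\beta^j\eta^2j^2\le2\varepsilon^2$. Put $\mu=(1-\beta)(m+1)\ge\tau/\varepsilon$, so that $\beta^{m+1}\le e^{-\mu}$. The first error term and the omitted tail $j>m$ contribute $O((1+\mu)e^{-\mu})=O(\varepsilon^2)$. ∎

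*Proof of Theorem 5.2.* Take $\varepsilon_0\le\min\{1,\tau,1/(4L)\}$. Then $hL\le(1-\beta)^2/4\le(1-\sqrt\beta)^2$ and $\eta L\le1/4$. As shown in Section D, there is a number $\lambda\le1$ with
$$q_{j+1}/q_j\ge\lambda\ge\max\{\sqrt\beta,\,e^{-4\eta L}\}\quad\text{for all }j.$$

Under (S$_r$), Lemma A.2 with horizon $2\tau$ shows that the $F_k^\flat$ satisfy (S$_r$) uniformly in $k$. Under (A), Lemma B.1 shows that they satisfy (A) with constants $B$ and $\rho/8$. Theorem A.5 provides $M_k^\flat$ and a flow map $\psi_k$. Since $\eta\le\varepsilon$,
$$\sup\|\psi_k-\varphi_k^\flat\|\le C\eta\delta,\qquad\varphi_k^\flat=\mathrm{id}-\eta\nabla F_k^\flat.\tag{12}$$

*The discarded batches.* Fix $k$ and $s=\max\{0,k-m\}$. Let $F_{s,j}$ and $\varphi_{s,j}$ be the objects of Lemma A.1 built from $E_s,\dots,E_j$, with $F_{s,s-1}=0$. Put $d_j=\|v^j-\nabla F_{s,j}(x^j)\|$, so that
$$\|x^{j+1}-\varphi_{s,j}(x^j)\|=\eta d_j .$$
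If $s=0$, all $d_j$ vanish, and (13) and (14) below follow directly from Lemma A.1. So let $s=k-m>0$, and note that $d_{s-1}\le B$.

For $y=\varphi_{s,j-1}^{-1}(x^j)$, inequality (7) gives $\|y-x^{j-1}\|\le\eta d_{j-1}/\lambda$. By (5),
$$v^j-\nabla F_{s,j}(x^j)=\beta\big(v^{j-1}-\nabla F_{s,j-1}(y)\big)=\beta\,(x^{j-1}-y)/\eta .$$
Hence $d_j\le(\beta/\lambda)d_{j-1}\le\sqrt\beta\,d_{j-1}$, and so $d_j\le B\beta^{(j-s+1)/2}$. Since $\beta^{(m+1)/2}\le e^{-\tau/(2\varepsilon)}\le\delta$, we get
$$\|x^{k+1}-\varphi_k^\flat(x^k)\|\le B\eta\delta.\tag{13}$$

*Curvature.* Define $y^k=x^k$ and $y^j=\varphi_{s,j}^{-1}(y^{j+1})$ for $s\le j<k$. Then
$$\|y^j-x^j\|\le\big(\|y^{j+1}-x^{j+1}\|+\eta d_j\big)/\lambda.$$
As $m\eta\le\tau$ and $\lambda^{-m}\le e^{4L\tau}$, this gives $\|y^j-x^j\|\le C\beta^{(j-s+1)/2}$. Iterating (6) and using the bound on third derivatives, we find
$$\nabla^2F_k^\flat(x^k)\succeq(1-\beta)\sum_{j=s}^k\beta^{k-j}\nabla^2E_j(y^j)\succeq-(\bar\kappa_k+C\delta)I,\tag{14}$$
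where $\bar\kappa_k=(1-\beta)\sum_{j\le k}\beta^{k-j}\kappa_j$. The last step uses
$$(1-\beta)\sum_{j=s}^k\beta^{k-j}\beta^{(j-s+1)/2}\le\frac{1-\beta}{1-\sqrt\beta}\,\beta^{(m+1)/2}\le2\delta .$$

*Accumulation.* Put $e_k=\|\tilde x(t_k)-x^k\|$. On the segment from $x^k$ to $\tilde x(t_k)$, inequalities (7) and (14) and the bound on $\nabla^3F_k^\flat$ give
$$0\prec D\varphi_k^\flat\preceq\big(1+\eta(\bar\kappa_k+C\delta+Ce_k)\big)I.$$
Together with (12) and (13), this gives a constant $C_1$ such that
$$e_{k+1}\le\big(1+\eta(\bar\kappa_k+C_1\delta+C_1e_k)\big)e_k+C_1\eta\delta.\tag{15}$$
Suppose that $e_j\le2C_1t_je^{\Gamma_j}\delta$ for all $j<k$. Since $\eta\sum_{j<k}\bar\kappa_j\le\Gamma_k$, recursion (15) implies
$$e_k\le C_1t_k\delta\,\exp\big(\Gamma_k+C_1t_k\delta+2C_1^2t_k^2e^{\Gamma_k}\delta\big).$$
This is at most $2C_1t_ke^{\Gamma_k}\delta$ when $(1+t_k)^2e^{\Gamma_k}\delta\le c$ with $c$ small. That condition at step $k$ implies the same condition at all earlier steps, so the induction is complete. ∎

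## C Proof of Theorem 4.1

For a single loss and $k\ge m$, we have $F_k^\flat=F_m$. The flow of Theorem 5.2 is then the autonomous flow of $-W$, where $W=W_n[\nabla F_m]$ and $n=\lfloor\rho/(512B\eta)\rfloor$.

Start it at $\tilde x(t_m)=x^m$. Recursion (15) holds for $k\ge m$ with $e_m=0$, so the bound of Theorem 5.2 still holds, with $\delta=e^{-c_1/\varepsilon}$ for some constant $c_1$. Taking $c=c_1/4$ and $\varepsilon_0$ small gives the stated error bound.

It remains to write $W=M\nabla\hat E$. This time we add the linear function to the original loss. Fix a real $x$ and put $H=\nabla^2E(x)$. For complex $u$ with $\|u\|<2B$, let $g^u=\nabla E-\nabla E(x)+u$, and let $f^u$ be the field that Lemma B.1 builds from $g^u$ with $l=m$. Define
$$X(u)=W_n[f^u](x),\qquad P=I+\tfrac{1+\beta}2\varepsilon H,\qquad R(u)=X(u)-Pu .$$
Then $X(\nabla E(x))=W(x)$ and $P\nabla E(x)=\nabla\hat E(x)$.

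By (11) and Cauchy's estimate,
$$f^u(x)=u+\beta\varepsilon Hu+O(\varepsilon^2),\qquad Df^u(x)=H+O(\varepsilon).$$
Lemma A.3 applies to $f^u$ with bound $4B$ and radius $\rho/8$, so (9) gives
$$X(u)=u+(\beta\varepsilon+\eta/2)Hu+O(\varepsilon^2).$$
Since $\beta\varepsilon+\eta/2=(1+\beta)\varepsilon/2$, the holomorphic map $R$ is $O(\varepsilon^2)$ on $\|u\|<2B$. Hence $DR$ and $D^2R$ are $O(\varepsilon^2)$ on $\|u\|\le B$.

At $u=0$ we have $g^0(x)=0$, so every point visited in the construction of $X(0)$ equals $x$. Thus $R(0)=0$. By the chain rule, $DX(0)$ is obtained from $I$ and $H$ by real linear combinations, products and inverses. It is therefore diagonal in an orthonormal eigenbasis of $H$, and $DR(0)P^{-1}$ is symmetric.

Lemma A.4 with $u=\nabla E(x)$ now provides $M(x)$. It is real-analytic by (10), because $X$ is jointly real-analytic in $(x,u)$. ∎

## D Proofs of Remarks 5.1 and 5.2

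*Remark 5.1.* Suppose $hL\le(1-\sqrt\beta)^2$ and $\eta L\le1/4$. The larger root $\lambda$ of
$$\lambda^2-(1+\beta-hL)\lambda+\beta=0$$
is positive and lies in $[\sqrt\beta,1]$. If $q_k/q_{k-1}\ge\lambda$, then $q_{k+1}/q_k\ge1+\beta-hL-\beta/\lambda=\lambda$. So all these ratios are at least $\lambda$. The equation for $\lambda$ also gives
$$1-\lambda=\frac{hL}{1-\beta/\lambda}\le\frac{hL}{1-\sqrt\beta}\le2\eta L .$$
Hence $\lambda\ge e^{-4\eta L}$ and $q_k\ge e^{-4Lt_k}$.

If instead $LT<1$, induction in (1) gives $0\le v^k\le L$ for the scalar quadratic, and therefore $1-Lt_k\le q_k\le1$ for $k\le N$. ∎

*Remark 5.2.* For small $\varepsilon$, condition (4) holds by Remark 5.1. By Lemma A.2, $\varphi_{k-1}^{-1}=\mathrm{id}+\eta\nabla F_{k-1}+O(\eta^2)$. Equation (5) and its derivative give
$$\nabla F_k=(1-\beta)\nabla E_k+\beta\big(\nabla F_{k-1}+\eta\nabla^2F_{k-1}\nabla F_{k-1}\big)+O(\eta^2),$$
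$$\nabla^2F_k=(1-\beta)\nabla^2E_k+\beta\nabla^2F_{k-1}+O(\eta).$$
Summing the geometric series yields
$$\nabla F_k=\nabla G_k+O(\varepsilon),\qquad\nabla^2F_k=\nabla^2G_k+O(\varepsilon).\tag{16}$$
Substitute (16) in the term of order $\eta$ and sum again:
$$\nabla F_k=\nabla G_k+\eta\sum_{j<k}\beta^{k-j}\nabla^2G_j\nabla G_j+O(\varepsilon^2).$$
Adding $\frac\eta2\nabla^2F_k\nabla F_k$ gives $\nabla\hat E_k=\nabla\hat E_k^0+O(\varepsilon^2)$. By Grönwall's inequality and statement 1 of Theorem 5.1, the flow of (2) has error $O(\varepsilon^2)$. ∎

## E Proof of Theorem 6.1

In each part, $e$ denotes the error of the competing flow, and constants may depend on $K$.

### E.1 Part (a)

We make the gradient oscillate with a period equal to the length of one step. The iterates meet the same phase at every step, whereas a flow averages over the period.

*The losses.* Put $\omega=2\pi/\eta$. Let $\delta=\omega^{-r}$ for (S$_r$) and $\delta=e^{-\omega}$ for (A). We take $\eta_0$ small enough that $\omega\ge8$, so in both cases $\delta\le\omega^{-2}$. Let $k_0=\lceil1/(1-\beta)\rceil$ and
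$$E_k'(x)=\begin{cases}-1/(1-\beta^{k_0}),&k<k_0,\\-1-\delta\sin\omega x,&k\ge k_0.\end{cases}$$
Since $\beta^{k_0}\le\exp(-1)$, these losses satisfy the required condition with $B=2$ and $L=\rho=1$. The assumption on $h$ gives $\varepsilon\le1$, so $t_{k_0}\le2$ and $1-\beta\ge\eta$.

Let $n=\lfloor\tau_0/\eta\rfloor$, where $\tau_0\in(0,1]$ will be chosen depending only on $K$, and let $\eta_0\le\tau_0$. Then $t_{k_0+n}\le3$.

*The iterates.* The first $k_0$ steps are a translation and end with $v^{k_0-1}=-1$. Write $x=x^{k_0}$ and $a_j=x^{k_0+j}-x-j\eta$. Since $\omega\eta=2\pi$,
$$a_{j+1}-a_j=\eta\delta(1-\beta)\sum_{i=0}^j\beta^{j-i}\sin(\omega x+\omega a_i).$$
Put $\alpha=\eta\delta\sum_{j<n}(1-\beta^{j+1})$. For $j<n$ we have $1-\beta^{j+1}\ge1-\exp(-\eta(j+1))\ge\eta(j+1)/2$. Hence
$$\tau_0^2\delta/16\le\alpha\le\delta .$$
The recursion gives $|a_j|\le\alpha$ for $j\le n$, and then
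$$|a_n-\alpha\sin\omega x|\le\omega\alpha^2\le\alpha/8 .$$

*The flow.* Suppose that $e\le\alpha/24$. Write $y=\tilde x(t_{k_0})$ and
$$b_j(y)=\tilde x(t_{k_0+j})-y-j\eta.$$
Flow maps are bijections, so $y$ ranges over all of $\mathbb R$. We have $|y-x|\le e$ and $|b_j-a_j|\le2e$, which gives
$$|b_j|\le2\alpha,\qquad|b_n(y)-\alpha\sin\omega y|\le2e+\alpha/8+\alpha\omega e\le\alpha/4 .$$
On bounded continuous functions, define the seminorm
$$\Lambda(b)=\limsup_{R\to\infty}\Big|\frac1{2R}\int_{-R}^Rb(y)\sin\omega y\,dy\Big| .$$
It is at most $\sup|b|$, vanishes on constants, and is invariant under shifts by $\eta$. The preceding estimate shows that
$$\Lambda(b_n)\ge\alpha/2-\alpha/4=\alpha/4.\tag{17}$$

Let $f$ be the field at step $k_0+j$, with $j<n$, and write its time-$\eta$ map as $y\mapsto y+\eta+d_j(y)$. Then
$$b_{j+1}(y)-b_j(y)=d_j\big(y+j\eta+b_j(y)\big).\tag{18}$$
The argument of $d_j$ ranges over $\mathbb R$, so $|d_j|\le4\alpha\le\eta^2$. By Grönwall's inequality, $d_j$ is $C\eta$-Lipschitz.

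Along a trajectory of duration $\eta$, the value of $f$ keeps its sign and changes by a factor between $\exp(-K\eta)$ and $\exp(K\eta)$. Every displacement equals $\eta+O(\eta^2)$, so $f=1+O(\eta)$ everywhere. Therefore
$$\eta=\int_y^{y+\eta+d_j(y)}\frac{ds}{f(s)}=\int_y^{y+\eta}\frac{ds}{f(s)}+d_j(y)+O(\eta\alpha).$$
By Fubini's theorem, $\Lambda$ vanishes on $y\mapsto\int_y^{y+\eta}ds/f(s)$, because $1/f$ is bounded and $\sin\omega y$ integrates to zero over every interval of length $\eta$. Thus $\Lambda(d_j)\le C\eta\alpha$.

By (18), $b_{j+1}-b_j=d_j(\cdot+j\eta)+O(\eta\alpha)$. Summing over $j<n$ gives
$$\Lambda(b_n)\le C_2\tau_0\alpha,$$
where $C_2$ depends only on $K$. With $\tau_0=\min\{1,1/(8C_2)\}$, this contradicts (17). Hence $e>\alpha/24\ge c\delta$, which proves both lower bounds. ∎

### E.2 Part (b)

*A test field.* Write $g=\nabla E$, $H=\nabla^2E$ and $Z=\nabla^3E[g]$. The Jacobian of $H^2g$ minus its transpose is $HZ-ZH$. Let $a=(1,0)^\top$ and $b=(1,1)^\top$. At the point $(0,\pi/2)$ we have $H=-aa^\top$ and $Z=-2bb^\top$, so
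$$HZ-ZH=2(ab^\top-ba^\top)\ne0.$$
Take $\zeta=(-\partial_2\chi,\partial_1\chi)$, where $\chi$ is a suitable multiple of a smooth bump function supported near this point. Then $\zeta$ is compactly supported and divergence free, and integration by parts lets us arrange that
$$\int\langle\zeta,H^2g\rangle\,dx=1 .$$

*Comparison of one step.* We may assume $e\le\eta^2$. For small $\varepsilon$, Lemmas A.1 and A.2 apply. Let $\Psi_k$ be the map $x^0\mapsto\tilde x(t_k)$, let $\psi_k$ be the time-$\eta$ map of $-\nabla J_k$, and put $\xi_k=\Psi_k\circ\Phi_k^{-1}-\mathrm{id}$. Then $\|\xi_k\|\le e$ and
$$\psi_k\circ(\mathrm{id}+\xi_k)=\varphi_k+\xi_{k+1}\circ\varphi_k.$$
Since $\psi_k-\mathrm{id}$ is $C\eta$-Lipschitz,
$$\psi_k-\varphi_k=\xi_{k+1}\circ\varphi_k-\xi_k+O(\eta e).\tag{19}$$

In particular $\psi_k-\varphi_k=O(\eta^2)$, so $\nabla J_k=\nabla F_k+O(\eta)$. Let $N/2\le k<N$. Then $\beta^{k+1}=O(\varepsilon)$, and (16) gives $\nabla J_k=g+O(\varepsilon)$. A difference quotient with step $\sqrt\varepsilon$, together with the bound on third derivatives, gives $\nabla^2J_k=H+O(\sqrt\varepsilon)$.

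Write $g_k=\nabla J_k$ and $H_k=\nabla^2J_k$. Taylor expansion of the flow in time, and the identity $\nabla\langle g_k,H_kg_k\rangle=\nabla^3J_k[g_k,g_k]+2H_k^2g_k$, give
$$\psi_k-\mathrm{id}=\nabla\Big(-\eta J_k+\frac{\eta^2}4\|g_k\|^2-\frac{\eta^3}6\langle g_k,H_kg_k\rangle\Big)+\frac{\eta^3}6H_k^2g_k+O(\eta^4).$$
The field $\varphi_k-\mathrm{id}$ is also a gradient, and gradients integrate to zero against $\zeta$. Therefore
$$\int\langle\zeta,\psi_k-\varphi_k\rangle\,dx=\frac{\eta^3}6\big(1+O(\sqrt\varepsilon)\big).\tag{20}$$

*Summation.* Since $\varphi_k-\mathrm{id}$ and $D\varphi_k-I$ are $O(\eta)$, a change of variables gives
$$\int\langle\zeta,\xi_{k+1}\circ\varphi_k\rangle\,dx=\int\langle\zeta,\xi_{k+1}\rangle\,dx+O(\eta e).$$
Now sum (20) over $N/2\le k<N$. By (19), the left side telescopes to $O(e)$. For small $\varepsilon_0$, the right side is at least $c\eta^2$. Hence $e\ge c\eta^2$. ∎

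### E.3 Part (c)

Linearizing the iteration at the critical point gives $\Phi_k'(0)=q_k$. The first step in the proof of Lemma A.2, which does not use (4), gives $|\Phi_k''|\le C$. For a scalar flow with $K$-Lipschitz fields, the map $\Psi_k:x^0\mapsto\tilde x(t_k)$ satisfies $\Psi_k(x)-\Psi_k(0)\ge x\exp(-KT)$ for $x>0$. Hence
$$2e\ge\big(\exp(-KT)-q_k\big)x-Cx^2\ge\tfrac12x\exp(-KT)-Cx^2 .$$
Choosing $x=\exp(-KT)/(4C)$ proves the claim. ∎

## F Future directions

Our bounds on the losses are global, as in Ghosh et al., and local versions would cover more models. We have not determined the best constant in the exponent of Theorem 5.1. The long-time results involve $e^{-c/\varepsilon}$ rather than $e^{-c/\eta}$. The two have the same form for fixed $\beta$, but we do not know the optimal long-time rate as $\beta\to1$. Finally, Theorem 6.1(c) shows that uniformly Lipschitz first-order flows cannot follow momentum once it overshoots, so that regime requires a different kind of model.
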